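# The Price of Outliers in the Maximum-Sharpe Portfolio Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much Sharpe ratio must an investor give up when $k$ of the $n$ training observations may be corrupted by an adversary? We study this question for i.i.d. returns with known covariance and bounded standardized $q$-th moments, $q\ge3$. The Sharpe ratios of the minimum-variance and maximum-Sharpe portfolios lie in a fixed positive range. Regret is measured against the best combination portfolio built from clean data.

When the number of assets is proportional to $n$ and $n$ is large, the minimax regret over all policies is of order $(k/n)^{(q-1)/(2q-1)}$. No policy attains this rate for every $k$. If a policy's regret vanishes on clean data, then corrupting a fraction $\varepsilon$ of the data forces regret of order at least $\varepsilon^{(q-1)/(2q)}$. We find the trade-off between these two rates up to constants. One algorithm attains it without knowing $k$, and its guarantee holds for any number of assets. For Gaussian returns with a Gaussian prior on the mean, we also give an explicit number of outliers beyond which the minimum-variance portfolio is exactly optimal.

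*Keywords:* Finance, Sharpe ratio, Outliers, Heavy tails, Minimax regret

## 1. Introduction

Mean returns are hard to estimate, so a portfolio that trusts the sample mean tends to do badly out of sample. A standard remedy is to move only part of the way from a safe portfolio towards the estimated optimum (Kan & Zhou, 2007; Tu & Zhou, 2011; Kan et al., 2022; Bodnar et al., 2023).

Chakrabarti (2021) studies such combinations under the expected Sharpe ratio, treating the covariance as known and assuming only finite moments. He measures regret against the best combination *for the available sample size*. This benchmark remains meaningful when there are more assets than observations. His analysis explicitly excludes outliers, and it leaves open the effect of estimating the combination weight from the training sample. We therefore ask:

*What is the smallest regret that any policy can guarantee when some observations are wrong?*

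*Can a policy achieve it without being told how many are wrong?*

Earlier work does not settle these questions. Robust estimators for portfolios have mostly targeted the covariance or the portfolio's risk (DeMiguel & Nogales, 2009; Qiu et al., 2015; Härdle et al., 2023).

Robust mean estimation provides error bounds that are optimal up to a constant factor (Diakonikolas et al., 2019; Lugosi & Mendelson, 2021). But when the dimension is comparable to $n$, the benchmark's own error is of constant order. Matching it up to a factor then gives no useful bound on regret. Sharper constants are known in other regimes (Lee & Valiant, 2022; Gupta et al., 2024), though not against a shrinkage benchmark.

The closest results concern Gaussian data. Chen et al. (2026) approximate the clean sample mean, and hence the posterior mean, from a corrupted sample. They also give computational lower bounds. Canonne et al. (2023) determine when a nonzero mean can be detected despite corruption. With heavy tails there is a further difficulty, because a very large observation may be an informative one. To our knowledge, the rates and the trade-off below are new.

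### 1.1. Our Approach

Any policy must decide which large observations to keep. Dropping them loses signal but also removes noise. Keeping them gives an adversary room to hide. We show that the balance among these three effects determines the regret.

Our algorithm raises a trimming threshold step by step. It stops early when the data show that the noise removed already pays for the signal lost. The analysis includes the randomness of both the threshold and the combination weight.

Our lower bound uses a market with occasional turbulent periods. The adversary rewrites a few of these periods so that the corrupted data have *exactly* the marginal law of clean data. Only their relation to the true mean changes. A policy that does well on clean data must use the turbulent periods, and so it is misled.

Section 2 sets up the problem. Section 3 states the results, Section 4 gives the algorithm, and Section 5 discusses limitations. Proofs are in the e-companion that follows the references.

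## 2. Formal setup

There are $p\ge2$ assets whose returns $r$ have unknown mean $\mu$ and known covariance $\Sigma\succ0$. Shorting is allowed. Let $w_{\rm MV}$ be the minimum-variance portfolio, let $\sigma$ be its standard deviation, and put $d=p-1$.

Choose a $p\times d$ matrix $\Psi$ with $\mathbf 1^T\Psi=0$ and $\Psi^T\Sigma\Psi=I$. Every fully invested portfolio equals $w_{\rm MV}+\sigma\Psi u$ for a unique *tilt* $u\in\mathbb R^d$. Define
$$X^\circ=w_{\rm MV}^Tr/\sigma,\qquad X=\Psi^Tr,\qquad a=EX^\circ,\qquad v=EX,\qquad \Delta=|v|^2 .$$
Then $(X^\circ,X)$ has identity covariance. The Sharpe ratio of $w_{\rm MV}$ is $a$. For $a>0$, the maximum Sharpe ratio is $\sqrt{a^2+\Delta}$.

We draw $n\ge2$ i.i.d. observations. An adversary who knows the distribution and the sample may replace up to $k$ of them. We write $Y_i$ for the observed version of $X_i$. A *policy* is any measurable, possibly randomized, map from the observed sample to a tilt. Its expected Sharpe ratio, over training data and an independent clean test return, is
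$$\mathcal S=\frac{a+E\langle u,v\rangle}{\sqrt{1+E|u|^2+\operatorname{Var}\langle u,v\rangle}}. \tag{1}$$
We set $\mathcal S=0$ if $E|u|^2=\infty$.

Combinations of $w_{\rm MV}$ with the sample maximum-Sharpe portfolio have tilts proportional to the sample mean $\bar X$. Put
$$c=\frac dn,\qquad \lambda=\frac{\Delta}{\Delta+c},\qquad G=\lambda\Delta,\qquad \mathcal S_\star=\sqrt{a^2+G}.$$
On clean data, the best tilt of the form $\alpha\bar X$ has Sharpe ratio $\mathcal S_\star+O(1/n)$ in the model below.[1] We use $\mathcal S_\star$ as the benchmark.

**The model.** Fix $q\ge3$, $a_0\in(0,1/2]$, and $K>(E|N(0,1)|^q)^{1/q}$. We allow every return distribution with covariance $\Sigma$ such that
$$a\ge a_0,\qquad a^2+\Delta\le1,\qquad \big(E|w^T(r-\mu)|^q\big)^{1/q}\le K\sqrt{w^T\Sigma w}\ \text{ for all }w. \tag{2}$$
For $q=4$, the last condition bounds the kurtosis of every portfolio. The *regret* of a policy is
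$$\operatorname{Reg}_k=\sup\,(1-\mathcal S/\mathcal S_\star),$$
where the supremum is over these distributions and all adversaries that replace at most $k$ observations.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_2=(E|\xi|^2)^{1/2}$. Constants $C$, and those hidden in $\lesssim$, depend only on $(q,K,a_0)$ unless stated otherwise. Let
$$\varepsilon=\frac kn,\qquad \gamma=\frac{q-1}{2q-1},\qquad \Phi(\varepsilon,\delta)=\min\Big\{\varepsilon^{1/2}\,\delta^{-1/(2q-2)},\ \varepsilon^{(q-1)/(2q)}\Big\}.$$
The function $\Phi$ is nonincreasing in $\delta$, and $\Phi(\varepsilon,\varepsilon^\gamma)=\varepsilon^\gamma$.

## 3. Analysis of the Expected Sharpe Ratio

Suppose the investor accepts regret of order $\delta$ on clean data. The first two theorems determine how much protection this buys.

**Theorem 1.** *Assume (2). For all $n,p\ge2$ and $\delta\in[n^{-\gamma},1]$, Algorithm 1 satisfies*
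$$\operatorname{Reg}_0\lesssim\delta,\qquad \operatorname{Reg}_k\lesssim\delta+\Phi(k/n,\delta)\quad\text{for all }1\le k\le n.$$
*The algorithm does not use $k$.*

**Theorem 2.** *Assume (2), and let $d/n$ lie in a fixed compact subset of $(0,\infty)$, on which the constants may also depend. For all sufficiently large $n$ and all $1\le k\le n$:*

*(a) every policy has $\operatorname{Reg}_k\gtrsim(k/n)^\gamma$;*

*(b) for $\delta\in[n^{-\gamma},1]$, every policy with $\operatorname{Reg}_0\le\delta$ has $\operatorname{Reg}_k\gtrsim\Phi(k/n,\delta)$.*

Taking $\delta=\varepsilon^\gamma$, and then letting $\delta\to0$, answers our two questions.

**Corollary 1.** *In the setting of Theorem 2:*

*(a) The minimax regret is of order $(k/n)^{(q-1)/(2q-1)}$.*

*(b) Any sequence of policies with $\operatorname{Reg}_0\to0$ satisfies, for each fixed $\varepsilon\in(0,1]$,*
$$\liminf_{n\to\infty}\operatorname{Reg}_{\lceil\varepsilon n\rceil}\gtrsim\varepsilon^{(q-1)/(2q)}.$$
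*Algorithm 1 with $\delta=n^{-\gamma}$ has regret $\lesssim(k/n)^{(q-1)/(2q)}$ for all $k\ge1$ simultaneously.*

A policy that is rate-optimal for $k=1$ falls under (b). So no policy is rate-optimal for all $k$ with a uniform constant. Under bounded kurtosis, the optimal regret is of order $\varepsilon^{3/7}$. It rises to $\varepsilon^{3/8}$ if we insist on vanishing regret for clean data. Even a single outlier costs order $n^{-3/7}$.

The exponents have a simple informal explanation. Take $d\asymp n$ and discard the observations with $|X_i|^2>\rho n$. If these form a fraction $\eta$ of the data, the bias is at most of order $\eta^{1-1/q}$, and the variance falls by at least $\eta\rho$. The worst net loss over $\eta$ is of order $\rho^{1-q}$. Meanwhile, $k$ nearly orthogonal outliers below the threshold can move the mean by $\sqrt{\varepsilon\rho}$. The two losses are equal at $\rho=\varepsilon^{-1/(2q-1)}$.

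Outliers can also make the estimated mean worthless. The next result concerns Gaussian returns and does not assume (2).

**Theorem 3.** *Let returns be Gaussian with known covariance. Fix $a>0$ and $\Delta_0\in(0,1]$, and put $\nu=n\Delta_0/d$.*

*(a) Let $v\sim N(0,(\Delta_0/d)I)$, and include this draw in the expectations in (1). If $k<n$ and*
$$\frac{\varepsilon}{(1-\varepsilon)^2}\ge\nu(1+\nu),$$
*then there is an adversary against which every policy has $\mathcal S\le a$. Equality holds only for the minimum-variance portfolio.*

*(b) Fix $\theta<1$, and let $n\to\infty$ and $d/n\to\infty$ with $1\le k\le\theta\nu n$. Eventually, some policy has $\mathcal S>a$ for every $v$ with $|v|^2=\Delta_0$ and every adversary.*

In (a), $|v|^2$ concentrates at $\Delta_0$. So for $d\gg n$, both parts place the transition at $\varepsilon\approx\nu$. This $\nu$ is essentially the optimal combination weight in Chakrabarti (2021, Theorem 4). For example, with $n=120$, $p=501$ and $\Delta_0=0.14$, four corrupted observations satisfy (a). The same scale, at which outliers can cancel the signal in a sample sum, appears in the testing analysis of Canonne et al. (2023).

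## 4. Robust Optimization

### 4.1. Reduction to a quadratic loss

We replace the ratio (1) by a loss, using the regression view of the Sharpe ratio (Britten-Jones, 1999). Define
$$\mathcal L(x)=|x-v|^2-(\Delta-G)+(\langle x,v\rangle-G)^2 .$$

**Lemma 1.** *Assume (2). If $E\mathcal L(au)\le e$ for some $e\ge0$, then $1-\mathcal S/\mathcal S_\star\lesssim e$.*

Here $\Delta-G$ is the mean squared error of the oracle estimate $\lambda\bar X$. We must therefore match that error with leading constant one.

### 4.2. Algorithm

Let $t_j=2^j\sqrt{n+d}$ and $Y_{ij}=Y_i\mathbf 1\{|Y_i|\le t_j\}$. At level $j$, we use a spectral filter of the kind that is standard in robust estimation (Diakonikolas et al., 2019; Cheng et al., 2019):
$$\max_{w\in[0,1]^n}\sum_i w_i\quad\text{subject to}\quad \sum_iw_iY_{ij}Y_{ij}^T\preceq Lt_j^2I. \tag{3}$$
Take the maximizer of least norm, and set
$$\hat m_j=\frac1n\sum_iw_iY_{ij},\qquad Q_j=|\hat m_j|^2-\frac1{n^2}\sum_i|Y_{ij}|^2,\qquad s_j=\sqrt{\max(Q_j,0)} .$$
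Also let $b_j=(K+1)^q2^{-j(q-1)}$ and $\bar\rho=\delta^{-1/(q-1)}$. The constant $L$, and the constant $A$ below, depend only on $(q,K)$. They are fixed in the proof.

**Algorithm 1**

1. *Estimate $|v|$.* Set $\hat s_0=s_0$. For $0\le j<J:=\lfloor\log_4\bar\rho\rfloor$, let $\hat s_{j+1}$ be the point of $[\hat s_j-b_j,\hat s_j+b_j]$ nearest to $s_{j+1}$.
2. *Choose the shrinkage.* Clip $\hat s_J^2$ to $[1/n,1]$ to get $\hat\Delta$. Put $\hat\lambda=\hat\Delta/(\hat\Delta+c)$ and $\rho_j=\hat\lambda^2t_j^2/n$. Let $\bar j=\max\{j:\rho_j\le\bar\rho\}$.
3. *Choose the threshold.* Let $\hat j$ be the first $j<\bar j$ with $\hat\lambda^2|\hat m_{j+1}-\hat m_j|^2>A\rho_j^{1-q}$. If there is none, let $\hat j=\bar j$.
4. *Estimate $v$.* Put $\hat v=\hat\lambda\hat m_{\hat j}$, and reset it to zero if $|\hat v|>3$.
5. *Estimate $a$.* Compute $\hat m_0$ for the observed series $X^\circ$, with $d=1$. Clip it to $[a_0,1]$ to get $\hat a$.
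6. Return $u=\hat v/\hat a$.

Since $\hat\lambda\le1/(1+c)$, we have $\rho_0\le1$, so $\bar j$ is well defined. The algorithm solves $O(\log(np))$ semidefinite programs.

**Remark 1.** Steps 1 and 3 compare estimates across scales, following Lepski (1991). A jump in Step 3 has two possible causes. If it comes from clean data, trimming removes enough variance to offset its bias. If it comes from outliers, they are numerous enough that the bias is affordable. Stopping is safe in both cases.

## 5. Discussion

With many assets and heavy tails, protection against outliers has a cost on clean data. Theorems 1 and 2 identify that cost up to constants. They also show that tilting the minimum-variance portfolio by a reweighted sample mean is rate-optimal among all policies. Theorem 3 gives one reason why the minimum-variance portfolio can be hard to beat: a few well-hidden errors can remove the whole benefit of estimating means.

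Our results have limits. Like Chakrabarti (2021), we treat the covariance as known. The lower bounds use an adversary who knows the true distribution, and accidental errors may cost less. We have not optimized the constants or tested the algorithm on market data. Finally, the proof of Theorem 1 works for all $q>2$, but that of Theorem 2 needs $q\ge3$. The optimal rate for $2<q<3$ remains open.

## Endnotes

[1] By (1), the best squared Sharpe ratio over $\alpha$ is $a^2+\Delta^2/(\Delta+c+\Delta/n)$. The square of the formula in Chakrabarti (2021, Theorem 4) simplifies to $a^2+\Delta^2/(\Delta+p/n)$. For $\Delta\le1$, both are within $1/n$ of $\mathcal S_\star^2$.

## E-companion: Proofs

For $k\ge1$, we write
$$\rho=\min\{\delta^{-1/(q-1)},\varepsilon^{-1/q}\}\ge1,\qquad \zeta=\sqrt{\varepsilon\rho}=\Phi(\varepsilon,\delta)\in[n^{-1/2},1].$$
Then $\rho^{1-q}=\delta$ if the first term attains the minimum, and $\rho^{1-q}=\zeta^2$ if the second does.

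### EC.1. Proof of Lemma 1

Let $x=au$, and let $U=aX^\circ+\langle x,X\rangle$ be the scaled test return. Given the training data, $U$ has mean $a^2+\langle x,v\rangle$ and variance $a^2+|x|^2$. With $t=1/(1+\mathcal S_\star^2)$, expanding the square gives
$$E(1-tU)^2=t^2\big(1+\mathcal S_\star^2+E\mathcal L(x)\big).$$
The infimum of the left side over all $t>0$ is $1/(1+\mathcal S_+^2)$, where $\mathcal S_+=\max(\mathcal S,0)$. Hence
$$1+\mathcal S_+^2\ge\frac{(1+\mathcal S_\star^2)^2}{1+\mathcal S_\star^2+e}\ge1+\mathcal S_\star^2-e.$$
If $e<a_0^2$, then $\mathcal S>0$ and $1-\mathcal S/\mathcal S_\star\le e/a_0^2$. Otherwise the claim follows from $|\mathcal S|\le1$. ∎

### EC.2. Proof of Theorem 1

It suffices to treat $k\ge1$. Indeed, $\operatorname{Reg}_0\le\operatorname{Reg}_1$, and $\Phi(1/n,\delta)\le\delta$ when $\delta\ge n^{-\gamma}$.

Let $X_{ij}=X_i\mathbf 1\{|X_i|\le t_j\}$, and define
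$$m_j=\frac1n\sum_iX_{ij},\quad \mu_j=Em_j,\quad \eta_j=P(|X|>t_j),\quad V_j=\frac1nE\big[|X|^2\mathbf 1\{|X|>t_j\}\big].$$
By (2), $EXX^T\preceq2I$, and every unit projection of $X$ has $L^q$ norm at most $K+1$. Minkowski's inequality gives $E|X|^q\le(K+1)^qd^{q/2}$. By the inequalities of Hölder and Markov,
$$|\mu_j-v|\le(K+1)\eta_j^{1-1/q}\le b_j,\qquad V_j\ge\eta_jt_j^2/n\ge\eta_j. \tag{4}$$

We also need two variance bounds. Let $\xi_i\in\mathbb R^d$ be i.i.d. with $E\xi\xi^T\preceq2I$ and $|\xi|\le t_{j+1}$. Then
$$\operatorname{Var}\Big(\frac1{n^2}\sum_{i\ne l}\langle\xi_i,\xi_l\rangle\Big)\lesssim\frac{1+c}n,\qquad \operatorname{Var}\Big(\frac1{n^2}\sum_i|\xi_i|^2\Big)\lesssim\frac{4^j(1+c)^2}{n}. \tag{5}$$
For the first, the linear and degenerate parts of the sum have variances $O(1/n)$ and $O(d/n^2)$. For the second, use $E|\xi|^4\le2dt_{j+1}^2$.

**Step 1: the filter tracks the clean trimmed mean.** We use the following case of Tikhomirov (2018, Theorem 1). Take $2N$ i.i.d. centered vectors $\xi_i\in\mathbb R^N$ with identity covariance. Suppose their unit projections have bounded $q$-th moments, where $q>2$. Then, with probability at least $1-1/N$,
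$$\Big\|\sum_i\xi_i\xi_i^T\Big\|_{\rm op}\le C\big(N+\max_i|\xi_i|^2\big),$$
where $C$ depends only on $q$ and the moment bound.

Set $N=n+d$. Multiply $X_{ij}$ by an independent random sign and pad it with zeros to get $x_i\in\mathbb R^N$. Let $z_i$ be $(2I-Ex_ix_i^T)^{1/2}$ times an independent vector of random signs. Extend these sequences to $2N$ i.i.d. terms.

Each of $(x_i\pm z_i)/\sqrt2$ is centered, has identity covariance, and has norm $\lesssim t_j$. Khintchine's inequality supplies the moment bound. Also,
$$2x_ix_i^T\preceq(x_i+z_i)(x_i+z_i)^T+(x_i-z_i)(x_i-z_i)^T .$$
So, for a suitable $L$, with probability at least $1-2/n$,
$$\sum_{i\le n}X_{ij}X_{ij}^T\preceq Lt_j^2I. \tag{6}$$
With probability at least $1-1/n$, no clean observation is trimmed at level $\lceil\log_2n\rceil$. In that case, (6) at this level implies (6) at all higher levels. Thus there is an event $\Omega$ with $P(\Omega^c)\lesssim(\log n)/n$ on which (6) holds for every $j$, and likewise for the series $X^\circ$. We work on $\Omega$.

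Let $B$ be the set of replaced indices. The indicator of its complement is feasible in (3), so $\sum_i(1-w_i)\le k$. Put $w_i'=1$ on $B$ and $w_i'=1-w_i$ elsewhere. Then $\sum_iw_i'\le2k$, and
$$n(\hat m_j-m_j)=\sum_{i\in B}w_iY_{ij}-\sum_iw_i'X_{ij}. \tag{7}$$
Apply Cauchy–Schwarz to each projection, using (3) and (6). This gives
$$|\hat m_j-m_j|\le3t_j\sqrt{Lk}/n. \tag{8}$$
For the scalar series, the trimming bias and the sampling error are both $O(n^{-1/2})$. Hence $E[\mathbf 1_\Omega|\hat a-a|]\lesssim\sqrt\varepsilon\le\zeta$.

**Step 2: the shrinkage factor.** Let $D=(\hat\lambda-\lambda)^2(\Delta+c)$. We show that
$$E[\mathbf 1_\Omega D]\lesssim\delta+\zeta. \tag{9}$$
Put $j_0=\lfloor\log_4\rho\rfloor\le J$ and $e_j=\big|Q_j-|\mu_j|^2\big|$. The statistic $Q_j$ differs from $n^{-2}\sum_{i\ne l}\langle X_{ij},X_{lj}\rangle$ by at most
$$2|m_j||\hat m_j-m_j|+|\hat m_j-m_j|^2+kt_j^2/n^2 .$$
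That clean statistic has mean $(1-1/n)|\mu_j|^2$. Moreover, $E|m_j|^2\lesssim1+c$, and $2^j\sqrt\varepsilon\le\zeta\le1$ for $j\le j_0$. So (5) and (8) give $E[\mathbf 1_\Omega e_j]\lesssim(1+c)2^j\sqrt\varepsilon$ for these $j$. Summing, we find that $e=\max_{j\le j_0}e_j$ satisfies $E[\mathbf 1_\Omega e]\lesssim(1+c)\zeta$.

By (4), $|s_j-\sqrt\Delta|\le b_j+\sqrt e$ for $j\le j_0$. If $y'$ is the projection of $y$ onto an interval $\mathcal I$, then
$$|y'-s|\le\max\{|y-s|,\operatorname{dist}(s,\mathcal I)\}\quad\text{for every }s.$$
Induction therefore gives $|\hat s_j-\sqrt\Delta|\le b_j+\sqrt e$ for $j\le j_0$. The later steps move the estimate by at most $\sum_{j\ge j_0}b_j\lesssim\rho^{(1-q)/2}$. After clipping,
$$\big(\sqrt{\hat\Delta}-\sqrt\Delta\big)^2\lesssim\rho^{1-q}+e+1/n.$$
Since $\hat\Delta,\Delta\le1$, we also have
$$D=\frac{c^2(\hat\Delta-\Delta)^2}{(\hat\Delta+c)^2(\Delta+c)}\le2\Big(\frac{\hat\Delta}{\hat\Delta+c}+\frac{\Delta}{\Delta+c}\Big)\big(\sqrt{\hat\Delta}-\sqrt\Delta\big)^2\le\frac{4\big(\sqrt{\hat\Delta}-\sqrt\Delta\big)^2}{1+c}.$$
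This proves (9).

**Step 3: a bound that holds at all relevant levels.** Let $j_*=\max\{j:\rho_j\le\rho\}$. Define $\ell_j=\min\{1,2^{-j}\sqrt\rho\}$ and
$$F_j=\big||m_j|^2-E|m_j|^2\big|+\big||m_{j+1}-m_j|^2-E|m_{j+1}-m_j|^2\big|,$$
$$W=\frac1n+\sum_{j\ge0}\Big(\frac{\ell_j^2F_j}{1+c}+\ell_j|\langle m_j-\mu_j,v\rangle|\Big).$$
By (5),
$$EW\lesssim n^{-1/2}\sum_j(2^j\ell_j^2+\ell_j)\lesssim\sqrt{\rho/n}\le\zeta.$$
For $j\le j_*$ we have $\hat\lambda^2(1+c)\le\ell_j^2$. Thus $W$ bounds both $\hat\lambda^2F_j$ and $\hat\lambda|\langle m_j-\mu_j,v\rangle|$, however $\hat\lambda$ depends on the data.

Now restrict to $\Omega'=\Omega\cap\{D+W\le1\}$. We have
$$E|m_j|^2\le|\mu_j|^2+c+1/n-V_j,\qquad (1-\hat\lambda)^2\Delta+\hat\lambda^2c=\Delta-G+D.$$
Since $|\mu_j-v|$ is bounded, it follows that for $j\le j_*$,
$$|\hat\lambda m_j-v|^2\le\Delta-G+D-\hat\lambda^2V_j+C|\mu_j-v|+CW,$$
$$(\hat\lambda\langle m_j,v\rangle-G)^2\le3\big(D+|\mu_j-v|^2+W^2\big).$$
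By (4), the bias terms total at most $C\eta_j^{1-1/q}$, and $\rho_j\eta_j\le\hat\lambda^2V_j$. Young's inequality gives a constant $A_1=A_1(q,K)$ such that $C\eta_j^{1-1/q}\le\rho_j\eta_j/2+A_1\rho_j^{1-q}$. Therefore
$$\mathcal L(\hat\lambda m_j)\le A_1\rho_j^{1-q}-\tfrac12\hat\lambda^2V_j+C(D+W),\qquad j\le j_*. \tag{10}$$
We set $A=12A_1$.

**Step 4: the stopping rule.** By (8), $\hat\lambda|\hat m_j-m_j|\lesssim\sqrt{\varepsilon\rho_j}\le\zeta$ for $j\le j_*$.

Suppose first that $j=\hat j<j_*$. By Cauchy–Schwarz and (4), $|\mu_{j+1}-\mu_j|^2\le2\eta_j\le2V_j$. Hence $E|m_{j+1}-m_j|^2\le3V_j$. The stopping condition now implies
$$12A_1\rho_j^{1-q}\le2\hat\lambda^2|m_{j+1}-m_j|^2+C\zeta^2\le6\hat\lambda^2V_j+2W+C\zeta^2 .$$
So (10) gives $\mathcal L(\hat\lambda m_j)\le C(D+W+\zeta^2)$.

Suppose instead that $\hat j\ge j_*$. Since $\rho_{j_*}>\rho/4$, (10) gives $\mathcal L(\hat\lambda m_{j_*})\le C(D+W+\rho^{1-q})$. If $\hat j>j_*$, then $\rho<\bar\rho$, so $\rho^{1-q}=\zeta^2$. The stopping condition failed at every level below $\hat j$, so
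$$\hat\lambda|\hat m_{\hat j}-\hat m_{j_*}|\le\sum_{j\ge j_*}\big(A\rho_j^{1-q}\big)^{1/2}\lesssim\zeta.$$

In both cases, $\hat\lambda\hat m_{\hat j}$ is within $C\zeta$ of a point whose loss is at most $C(D+W+\delta+\zeta)$. That point has bounded norm on $\Omega'$, and $\mathcal L$ is Lipschitz on bounded sets. So the same loss bound holds for $\hat\lambda\hat m_{\hat j}$. The reset cannot increase the loss, because $\mathcal L(0)\le2$ while $\mathcal L(x)\ge3$ for $|x|>3$.

Finally, $au=(a/\hat a)\hat v$ is always bounded, and $\mathcal L(au)\le\mathcal L(\hat v)+C|\hat a-a|$. By Markov's inequality, $\Omega'$ fails with probability $\lesssim\delta+\zeta$. Hence $E\mathcal L(au)\le C(\delta+\zeta)$, and Lemma 1 completes the proof. ∎

### EC.3. Proof of Theorem 2

We find a small constant $\kappa\in(0,1/4]$ such that, for large $n$ and $n^{-\gamma}\le\delta\le\varepsilon^\gamma$,
$$\operatorname{Reg}_0\le\kappa^2\delta\quad\Longrightarrow\quad\operatorname{Reg}_k\gtrsim\sqrt\kappa\,\Phi(\varepsilon,\delta). \tag{11}$$
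Since $\operatorname{Reg}_k\ge\operatorname{Reg}_0$, the choice $\delta=\varepsilon^\gamma$ gives (a). For (b), apply (11) with $\delta/\kappa^2$ if this is at most $\varepsilon^\gamma$. Otherwise $\Phi(\varepsilon,\delta)\lesssim\varepsilon^\gamma$, and (a) applies.

In the proof of (11), the hidden constants do not depend on $\kappa$.

**Step 1: the market.** Take $a=1/2$ and $\Delta=1/16$. Let $X^\circ\sim N(a,1)$ be independent of everything else. Label each period *turbulent* independently with probability $\eta=\kappa\rho^{-q}$. Put $T=\rho$ in turbulent periods and $T=(1-\eta\rho)/(1-\eta)\in[1-\kappa,1]$ otherwise. Then $ET=1$, and $\tau=\operatorname{Var}T\le\eta\rho^2\le\kappa$.

With an independent $Z\sim N(0,I)$, let
$$X=Tv+\sqrt T\,(I-\tau vv^T)^{1/2}Z .$$
This is a random time change in the spirit of Clark (1973), adjusted so that the mean is $v$ and the covariance is exactly $I$.

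We have $E|T-1|^q\le2\kappa$ and $E\max(1,T)^{q/2}\le1+\kappa$. So every centered unit projection of $(X^\circ,X)$ has $L^q$ norm at most
$$(2\kappa)^{1/q}+\big((1+\kappa)E|N(0,1)|^q\big)^{1/q}.$$
Thus (2) holds for small $\kappa$. We also have
$$\eta\rho\ge\kappa\delta,\qquad \tau^2\le\eta\rho\cdot\eta\rho^3\le\kappa\eta\rho,\qquad \eta n\ge\kappa\max\{k,n^\gamma\}. \tag{12}$$
The middle inequality is where we need $q\ge3$.

**Step 2: the posterior is nearly Gaussian.** Let $v$ be uniform on the sphere $|v|^2=\Delta$. Choose a set $B$ of indices using only the labels and independent randomness. Let $\mathcal H$ be the $\sigma$-field generated by the labels, $B$, all the $X_i^\circ$, and the $X_i$ with $i\notin B$. Write $M$ for $E[v\mid\mathcal H]$ in the case $B=\emptyset$.

**Lemma 2.** *(i) $\|M-\lambda\bar X\|_2\lesssim\tau+n^{-1/2}$.*

*(ii) There is a constant $\chi>0$ and, on an enlarged probability space, a vector $g\sim N(0,I)$ independent of $\mathcal H$, such that*
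$$\big\|E[v\mid\mathcal H,g]-E[v\mid\mathcal H]-\chi g/\sqrt n\big\|_2\lesssim n^{-1/2}.$$

*Proof.* Sums here run over $i\notin B$. Put
$$\beta=\frac{\tau}{1-\tau\Delta},\qquad h=(1+\beta\Delta)\sum X_i,\qquad H=\sum X_iX_i^T/T_i .$$
Since $(I-\tau vv^T)^{-1}=I+\beta vv^T$, the posterior density on the sphere is proportional to $\exp(\langle v,h\rangle-\beta v^THv/2)$.

We smooth this law in the radial direction. Let $R$ be independent of everything else, with density
$$\varphi(R)=\sqrt n\cos^2\big(\pi\sqrt n(R-1)/2\big),\qquad |R-1|\le n^{-1/2}.$$
Then $E(\varphi'/\varphi)^2=\pi^2n$. Given $\mathcal H$, the density of $y=Rv$ in $\mathbb R^d$ is proportional to $\varphi(R)R^{1-d}$ times the density above. The gradient of its logarithm is
$$\frac{h-\beta Hv-\Xi v}{R}+\frac{\varphi'(R)}{\varphi(R)}\frac v\Delta,\qquad \Xi=\frac{\langle v,h-\beta Hv\rangle+d-1}{\Delta}. \tag{13}$$
Given $v$, $B$ and the labels, the variables $\langle v,X_i\rangle$ are independent $N(T_i\Delta,\,T_i\Delta(1-\tau\Delta))$. So $\Xi$ has conditional mean
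$$\Xi_0=\sum(T_i-\tau)+(d-1)/\Delta\gtrsim n$$
and conditional variance $\lesssim\sum(T_i+1)$. Hence $\|\Xi-\Xi_0\|_2\lesssim\sqrt n$.

Let $\mathbf Z$ be the $n\times d$ matrix with rows $Z_i$. Then $\|H\|_{\rm op}\le2\Delta\sum T_i+2\|\mathbf Z\|_{\rm op}^2$. Recall the Gaussian bound
$$P\big(\|\mathbf Z\|_{\rm op}>\sqrt n+\sqrt d+s\big)\le e^{-s^2/2}. \tag{14}$$
It follows that $h$, $\|H\|_{\rm op}$ and $\Xi_0$ all have $L^2$ norm $O(n)$. With $\Pi=\Xi_0I+\beta H$, expression (13) therefore equals
$$h-\Pi y+\mathrm{rem},\qquad \|\mathrm{rem}\|_2\lesssim\sqrt n. \tag{15}$$

For (i), note that (15) has conditional mean zero, since it is the score of a compactly supported $C^1$ density. When $B=\emptyset$, both $|h-n\bar X|$ and $\|\Pi-(n+d/\Delta)I\|_{\rm op}$ have $L^2$ norm $O(n\tau+\sqrt n)$. Also $|y|\le1$ and $|y-v|\le n^{-1/2}$. Dividing by $n+d/\Delta=n/\lambda$ proves (i).

For (ii), we use the Gaussian logarithmic Sobolev and Talagrand inequalities (see Otto & Villani, 2000). If a Gaussian law has precision at least $\alpha I$, they bound the squared 2-Wasserstein distance to it by $\alpha^{-2}$ times the relative Fisher information.

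The score of $N(\Pi^{-1}h,\Pi^{-1})$ is $h-\Pi y$, and $\Pi\succeq\Xi_0I$. By (15), we can therefore couple $v$ with a vector $v^\dagger$ that has this Gaussian law given $\mathcal H$, so that $\|v-v^\dagger\|_2\lesssim n^{-1/2}$.

By Chebyshev's inequality and (14), there is a constant $\chi>0$ such that $\Pi\preceq(n/\chi^2)I$ with probability $1-O(1/n)$. This event lies in $\mathcal H$. On it, decompose
$$v^\dagger=\Pi^{-1}h+\chi g/\sqrt n+g',$$
where, given $\mathcal H$, $g$ is standard Gaussian and $g'$ is an independent centered Gaussian. Off the event, draw $g$ independently. The latter case contributes $O(n^{-1/2})$ to the norm in (ii). Taking conditional expectations finishes the proof. ∎

**Step 3: a good policy must be close to the oracle.** We may assume $\operatorname{Reg}_k\le1/4$. For $l\in\{0,k\}$, every $v$ on the sphere, and every adversary with budget $l$, equation (1) gives
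$$a+E\langle u,v\rangle\ge(1-\operatorname{Reg}_l)\,\mathcal S_\star\sqrt{1+\|u\|_2^2}. \tag{16}$$
Since $(1-\operatorname{Reg}_l)\mathcal S_\star\ge3/8$ and $|v|=1/4$, this forces $\|u\|_2\le4$.

The constraints (16) are convex in $u$, and rotations permute them. Replace $u$ by the average of $O^Tu(OY)$ over uniform orthogonal matrices $O$ and over any internal randomness. By Minkowski's inequality, (16) still holds with the original values of $\operatorname{Reg}_l$. The new policy is rotation-equivariant.

For an equivariant policy, (16) also holds when the expectations include the uniform draw of $v$. To see this, fix $v$ and let the adversary rotate the problem at random, run its attack, and rotate back. This gives $(\langle u,v\rangle,|u|)$ the same law as a uniform $v$ does. From now on, $v$ is uniform.

On clean data, let $z=(1+\|u\|_2^2)^{-1/2}$ and $\tilde u=zu$, so that $z^2+\|\tilde u\|_2^2=1$. We have $E\langle\lambda\bar X,M\rangle=\|\lambda\bar X\|_2^2=G$. Lemma 2(i) then gives
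$$a^2+\|M\|_2^2=\mathcal S_\star^2+\|M-\lambda\bar X\|_2^2\le\mathcal S_\star^2+C(\tau^2+1/n). \tag{17}$$
By (16), $az+E\langle\tilde u,M\rangle\ge(1-\operatorname{Reg}_0)\mathcal S_\star$. Now expand $(\mathcal S_\star z-a)^2+\|\mathcal S_\star\tilde u-M\|_2^2$, and use (17), Lemma 2(i) and (12). For large $n$, this yields
$$\|\mathcal S_\star\tilde u-\lambda\bar X\|_2^2\lesssim\operatorname{Reg}_0+\tau^2+1/n\lesssim\kappa\eta\rho. \tag{18}$$

**Step 4: an undetectable attack.** The adversary first samples the labels from their conditional law given $v$ and the clean data. Let $N$ be the number of turbulent periods, and put
$$\mathcal A=\{N\ge\eta n/2\},\qquad k'=\min\{k,\lfloor\eta n/2\rfloor\}.$$
By (12), $P(\mathcal A)\ge1/2$ and $k'\ge\kappa k/4$ for large $n$.

On $\mathcal A$, let $B$ be a uniformly chosen set of $k'$ turbulent periods. Otherwise, let $B=\emptyset$. The adversary draws $g$ from its conditional law given $(\mathcal H,v)$ in Lemma 2(ii). On $\mathcal A$, it then uses fresh randomness to:

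1. draw $v'$ from the law of $v$ given $\mathcal H$;
2. draw i.i.d. standard Gaussian vectors $(Z_i')_{i\in B}$, conditioned on $\sum_{i\in B}Z_i'=-\sqrt{k'}\,g$;
3. set $Y_i=\rho v'+\sqrt\rho\,(I-\tau v'v'^T)^{1/2}Z_i'$ for $i\in B$.

The vector $g$ is independent of $(\mathcal H,v')$. So, given $(\mathcal H,v')$, the $Z_i'$ are i.i.d. standard Gaussian. It follows that $(v',Y,Z_B')$ has the same law as $(v,X,Z_B)$, jointly with $B$ and the labels. In particular, the attack does not change $\|u\|_2$.

Given $(\mathcal H,g)$, the observed data are independent of $v$. So (16) and Lemma 2(ii) give
$$(1-\operatorname{Reg}_k)\mathcal S_\star\le az+E\big\langle\tilde u(Y),E[v\mid\mathcal H]\big\rangle+\frac{\chi}{\sqrt n}E\langle\tilde u(Y),g\rangle+\frac C{\sqrt n}. \tag{19}$$
We have $\|E[v\mid\mathcal H]\|_2\le\|M\|_2$. By Cauchy–Schwarz and (17), the first two terms total at most $\mathcal S_\star+C(\tau^2+1/n)$.

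In the third term, the complement of $\mathcal A$ contributes zero. On $\mathcal A$, use the equality in law and average over $B$. This gives
$$E\langle\tilde u(Y),g\rangle=-E\langle\tilde u(X),\Gamma\rangle,\qquad \Gamma=\mathbf 1_{\mathcal A}\frac{\sqrt{k'}}{N}\sum_{i\text{ turbulent}}Z_i .$$
Direct calculation shows that
$$\|\Gamma\|_2^2\le\frac{2k'd}{\eta n}\lesssim\frac{k'}\eta,\qquad E\langle\bar X,\Gamma\rangle\ge P(\mathcal A)\sqrt{k'\rho}\,\frac{d-1}n\gtrsim\sqrt{k'\rho}.$$
Combining these with (18), and using $\lambda\gtrsim1$, we get
$$\mathcal S_\star E\langle\tilde u(X),\Gamma\rangle\ge\big(C^{-1}-C\sqrt\kappa\big)\sqrt{k'\rho}.$$
For small $\kappa$, (19) now yields
$$\operatorname{Reg}_k\ge C^{-1}\sqrt\kappa\,\zeta-C\tau^2-Cn^{-1/2}.$$
Since $\delta\le\varepsilon^\gamma\le\zeta$, (12) gives $\tau^2\le\kappa^2\rho^{1-q}\le\kappa^2\zeta$. Also $\zeta\ge n^{-\gamma}$, with $\gamma<1/2$. Taking $\kappa$ small and then $n$ large proves (11). ∎

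### EC.4. Proof of Theorem 3

**(a)** Put $\omega=\Delta_0/d$, and choose $B$ uniformly among the sets of size $k$. Given the other observations, $v\sim N(M_B,\omega'I)$, where
$$\omega'=\frac{\omega}{1+(n-k)\omega},\qquad M_B=\omega'\sum_{i\notin B}X_i .$$
For $\chi\in[0,1]$ and an independent $g'\sim N(0,I)$, let
$$g=-\chi(v-M_B)/\sqrt{\omega'}+\sqrt{1-\chi^2}\,g' .$$
The adversary draws $(Y_i)_{i\in B}$ from the posterior predictive law, conditioned on
$$\sum_{i\in B}Y_i=kM_B+\sqrt{k+k^2\omega'}\,g .$$
This sum has exactly its predictive distribution. So $Y$ has the clean marginal law for every $B$, and hence $B$ is independent of $Y$.

Gaussian conditioning gives $E[v\mid Y,B]=M_B-\chi\sqrt{\omega'}\,g$. Averaging over $B$,
$$E[v\mid Y]=\omega'\Big(n-k-\chi\sqrt{\frac{k}{\omega(1+n\omega)}}\Big)\bar Y .$$
Under the stated condition, some $\chi\in[0,1]$ makes this zero. The series $X^\circ$ is independent of $(v,Y)$. So every square-integrable policy has $E\langle u,v\rangle=0$. By (1), $\mathcal S\le a$, with equality only if $u=0$ almost surely.

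**(b)** Solve (3) for the untrimmed $Y_i$, with $Lt_j^2$ replaced by $\Lambda=(\sqrt d+3\sqrt n)^2$. Let $h=\sum_iw_iY_i$, so that $|h|\le\sqrt{n\Lambda}$ always.

By (14), $\sum_iX_iX_i^T\preceq\Lambda I$ with probability at least $1-e^{-n/2}$. On this event, the decomposition (7) gives, for $\bar v=v/|v|$,
$$\langle h,\bar v\rangle\ge\sum_i\langle X_i,\bar v\rangle-\Big(2k\sum_i\langle X_i,\bar v\rangle^2\Big)^{1/2}-\sqrt{k\Lambda}.$$
The hypotheses imply $d\le n^2$ and $k=o(n)$. So the exceptional event contributes $o(1)$ to the expectation, and
$$E\langle h,\bar v\rangle\ge n\sqrt{\Delta_0}-\sqrt{kd}-5\sqrt{kn}-o(1)\ge(1-\sqrt\theta)\,n\sqrt{\Delta_0}-o(n).$$
This bound is uniform over $v$ and the adversary, and it is eventually positive. For $u=\alpha h$, the numerator of (1) increases linearly in $\alpha$, while the denominator is $1+O(\alpha^2)$. A sufficiently small $\alpha>0$ therefore gives $\mathcal S>a$. ∎
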